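\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\renewcommand{\paragraph}[1]{\smallskip\noindent\textbf{#1}~}
\newcommand{\QED}{\hfill\rule{2mm}{2mm}}
\newcommand{\prin}{\textsc{Principal}}
\newcommand{\agset}{\mathbb{X}}
\newcommand{\rset}{\mathbb{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Gain}{\mathrm{Gain}}
\newcommand{\slack}{\mathrm{sl}}

\begin{document}

\title{Advising All Agents at Once: Under Random Priority, Cheap Compromises Make Every Equilibrium Nearly Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Advising All Agents at Once}
\institute{}
\maketitle

\begin{abstract}
An agent who may be left out of a random maximum matching can improve her chances by relaxing some restrictions within a budget. Trabelsi, Adiga, Kraus and Ravi showed how to advise one such agent and left open what happens when all agents act on such advice. We show that the answer depends on how the matching is drawn. Suppose that agents have independent private types, and that every way of making a resource compatible takes at most $h$ restrictions and at most a $1/d$ fraction of the budget. Under random priority, every Bayes--Nash equilibrium matches, in expectation, a $1-O(h^{2/5}(\log d/d)^{3/10})$ fraction of the number of agents that a fully informed planner could match. The bound does not depend on the size or structure of the market. It improves to $1-O(h^{2/3}(\log d/d)^{1/2})$ when types are known. In contrast, uniformly random and max-min fair maximum matchings admit equilibria that lose a constant fraction for every $d$. We also show that advice with the same guarantee can be computed without a probability oracle.
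\end{abstract}

\section{Introduction}\label{sec:intro}

Classrooms, housing units and places in holiday programs can all be assigned by a \prin{} who collects the \textbf{restrictions} of the agents, builds a bipartite \textbf{compatibility graph}, and draws one of its maximum matchings at random. An agent with poor chances may be willing to relax a few restrictions. Trabelsi et al.~\cite{TAKR22} formalized the problem of telling her which ones to relax, so that her probability of being matched is as large as her \textbf{budget} allows.

Their advice is computed for one agent while all the others stay put. They point out that recommendations of this kind can be harmful when many users follow them, and they leave the price of anarchy and the equilibria of the multi-agent problem to future work. A \prin{} who offers the service to everybody needs to know whether individually good advice produces a good allocation.

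\smallskip\noindent
\textbf{Example:}~ One instructor could teach in the room used by a second, and the second could move to an empty room. If both compromise, one more course gets a room. Neither compromise enlarges the matching by itself, and the second instructor, who is sure of her room, has no reason to ask for advice.

\smallskip
In general an improvement may need a long chain of such compromises. Moreover, an agent may know only the distribution of the other agents' restrictions, and so cannot tell which chain she belongs to. We show that, if individual compromises are cheap, one standard lottery overcomes both difficulties. This is \textbf{random priority}: order the agents at random, and admit each one who can be matched together with those already admitted.

\paragraph{Summary of contributions.}
We assume that agents draw their restrictions independently and are indifferent among compatible resources. An instance is $(d,h)$-\emph{flexible} if every way of making a resource compatible takes at most $h$ restrictions and at most a $1/d$ fraction of the budget. For example, Multi-Choice-Single-Restriction instances~\cite{TAKR22} with unit costs and budget $d$ are $(d,1)$-flexible. The \emph{loss} of an outcome is the fraction of expected matches lost relative to a planner who sees all restrictions and dictates the relaxations.

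\smallskip\noindent
\underline{1. Efficiency under random priority.}~
In a $(d,h)$-flexible instance, every Bayes--Nash equilibrium has loss $O(h^{2/5}(\log d/d)^{3/10})$. With known types the loss is $O(h^{2/3}(\log d/d)^{1/2})$. The number of agents is arbitrary, and no two agents or resources need be alike. The result extends to profiles that are only approximately stable under local exchanges (Theorem~\ref{thm:main}).

\noindent
\underline{2. Inefficiency under other lotteries.}~
For every $d$ there are $(d,1)$-flexible instances with an equilibrium of loss at least $1/3$ under uniformly random maximum matchings, and at least $0.09$ under max-min fair ones. The second example uses private types (Theorem~\ref{thm:other}). Both lotteries are considered in~\cite{TAKR22}.

\noindent
\underline{3. Little compromise in equilibrium.}~
Suppose that agents pay for relaxations instead of having budgets, and that each option takes at most $h$ restrictions and costs at most $1/d$ of the value of a match. Under random priority and for fixed $h$, both the lost matches per agent and the payments per agent vanish as $d$ grows (Theorem~\ref{thm:cost}).

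\noindent
\underline{4. Computing the advice.}~
Under random priority, a pure equilibrium always exists. Given the type distributions explicitly, advice with the guarantee in item~1 can be found in randomized time polynomial in the input size and $d$ (Theorem~\ref{thm:compute}).

\paragraph{Related work.}
Trabelsi et al.~\cite{TAAKR25} study a facilitator who knows all restrictions and coordinates the relaxations of several agents. In our setting the agents choose for themselves. Lotteries over maximum matchings are studied by Bogomolnaia and Moulin~\cite{BM04} and by Garc\'ia-Soriano and Bonchi~\cite{GB20}.

The closest work is on \emph{local sparsification}, introduced by Ahmadian, Cohen and Roghani~\cite{ACR26a}. There, requests with independent types each keep $k$ edges according to a prescribed rule. Building on a stability principle of Behnezhad~\cite{Beh26}, they show that the best rule has worst-case loss $k^{-1/2+o(1)}$~\cite{ACR26b}. In our language, their theorem provides \emph{one} good strategy profile, which agents need not wish to follow. We show that \emph{every} equilibrium is good. We use their theorem as a black box to handle private types.

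The general bound for valid utility games~\cite{Vet02} is a factor of $1/2$, which does not improve with the budget. Cole and Tao~\cite{CT16} and Feldman et al.~\cite{FILRS16} show that equilibria of markets with money approach full efficiency as the market grows, given uncertainty in supply or participation. The random order plays a similar smoothing role here, but we need no growth in the market. Equilibria with short preference lists have also been studied in school choice~\cite{GMM21}. We know of no earlier result showing that equilibria of the advice game approach the optimum.

\smallskip\noindent
\textbf{Note:}~ The longer proofs are outlined in the text and given in full in the appendix.

\section{The Simultaneous Advice Framework}\label{sec:framework}

\subsection{Types, Lotteries and Equilibria}

\paragraph{Agents and their types.}
There are agents $\agset=\{x_1,\dots,x_n\}$ and a finite set $\rset$ of resources. Each agent $x_i$ draws a \emph{type} $\theta_i$ from her own finite distribution, independently of the others. We regard the types of different agents as distinct. Types are \emph{known} if each agent has only one.

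A type $\theta$ carries the data of the single agent in~\cite{TAKR22}. It has a set $B\subseteq\rset$ of compatible resources, a finite set $R$ of restrictions with positive additive costs $\rho$, a budget $\beta>0$, and an incompatibility set $\Gamma$ of pairs $(y,R')$ with $y\in\rset$ and $R'\subseteq R$. Every restriction occurs in some pair. After relaxing $A\subseteq R$, the agent is compatible with
\[
S(\theta,A)=B\cup\{y : (y,R')\in\Gamma \text{ for some } R'\subseteq A\}.
\]
The set $A$ is \emph{affordable} if $\rho(A)\le\beta$. We write $N(\theta)=S(\theta,R)$.

\paragraph{Lotteries.}
A \emph{lottery} assigns to each bipartite graph a distribution over its maximum matchings. The \emph{uniform} lottery makes them equally likely. The \emph{max-min fair} lottery lexicographically maximizes the increasingly sorted vector of the agents' matching probabilities.

Under \emph{random priority}, each agent $x_i$ draws an independent uniform \emph{time} $t_i\in[0,1]$. Agents are scanned by increasing time, and an agent is admitted if some matching covers her and all previously admitted agents. A fixed rule then selects a matching of the admitted agents. Matchable sets of agents form a matroid~\cite{Oxl11}, so this matching is maximum.

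\paragraph{The game.}
A \emph{profile} specifies, for each type, a distribution over affordable sets. Agents draw their sets $A_i$ independently, and the lottery is applied to the graph $H$ in which $x_i$ has neighborhood $S(\theta_i,A_i)$. Let $p(\theta,A)$ be the probability that an agent of type $\theta$ is matched if she relaxes $A$ and the others follow the profile. The profile is a (Bayes--Nash) \emph{equilibrium} if each type $\theta$ uses only affordable sets that maximize $p(\theta,\cdot)$. In other words, every agent follows optimal advice.

\paragraph{The loss.}
Let $\nu(\cdot)$ denote maximum matching size, and let $G$ be the graph in which $x_i$ has neighborhood $N(\theta_i)$. Put
\[
W=\E\,\nu(H)=\sum_i\E\,p(\theta_i,A_i),\qquad \OPT=\E\,\nu(G).
\]
We assume $\OPT>0$. The \emph{loss} of the profile is $1-W/\OPT$.

\subsection{An Example}\label{sec:example}

Each of the resources $y_0,\dots,y_d$ has a \emph{holder} who is compatible with it alone. The holder of $y_0$ can unlock a further resource $z$. One more agent $x$ has budget $d$ and a unit-cost restriction for each $y_j$. Suppose that $x$ unlocks $y_1,\dots,y_d$ and nobody else relaxes anything. Under random priority $x$ is matched with probability $d/(d+1)$, and she can do no better. The holder of $y_0$ is always matched. This is an equilibrium with $W=d+1$ and $\OPT=d+2$.

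\subsection{Flexible Instances}

\begin{definition}
An instance is \textbf{$(d,h)$-flexible}, for positive integers $d$ and $h$, if for every type, every pair $(y,R')\in\Gamma$ satisfies $|R'|\le h$ and $\rho(R')\le\beta/d$.
\end{definition}

One restriction may unlock any number of resources, and a resource may occur in any number of pairs. Thus the definition applies to each incompatibility type of~\cite{TAKR22}. In a flexible instance, a planner who sees the types attains $\OPT$ within the budgets: it finds a maximum matching of $G$ and asks each agent to unlock only her partner.

\section{Preliminaries}\label{sec:prelim}

A resource is \emph{free} in a bipartite graph $J$ if some maximum matching of $J$ misses it, and \emph{blocked} otherwise. A set of resources is blocked if all its members are. The \emph{slack} $\slack_V(J)$ of $V\subseteq\rset$ is the largest number of resources of $V$ missed by one maximum matching. So $V$ is blocked iff $\slack_V(J)=0$. The following facts are standard; see Section~\ref{app:prelim} of the appendix.

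\begin{lemma}\label{lem:basic}
Let $J+x$ be obtained from $J$ by adding an agent $x$ with neighborhood $S$.
\begin{enumerate}[leftmargin=*,noitemsep,topsep=0pt]
\item $\nu(J+x)=\nu(J)$ if $S$ is blocked in $J$, and $\nu(J+x)=\nu(J)+1$ otherwise.
\item $\slack_V(J)-\slack_V(J+x)\in\{0,1\}$ for every $V$. In particular, blocked resources stay blocked.
\item Let $\mathcal D$ be the set of agents missed by some maximum matching of $J$. The agents of $J$ outside $\mathcal D$ and the neighbors of $\mathcal D$ together number at most $\nu(J)$.
\end{enumerate}
\end{lemma}

Let $H_t$ be the subgraph of $H$ formed by all resources and the agents with time at most $t$. Let $H_t^{-i}$ be this graph without $x_i$. By Part~1, under random priority a type $\theta$ of $x_i$ has
\begin{equation}\label{eq:p}
p(\theta,A)=\int_0^1\Pr\big[S(\theta,A)\text{ is not blocked in }H_t^{-i}\big]\,dt .
\end{equation}

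The next lemma says that a set with a reasonable chance of being blocked has little expected slack shortly afterwards, however large the set is. Its proof, an exponential moment argument, is also in Section~\ref{app:prelim}.

\begin{lemma}\label{lem:sprinkle}
Fix a profile, an agent $x_i$ and a set $V\subseteq\rset$. If $s,t\in[0,1]$ and $(1+s)t\le1$, then
\[
\Pr\big[V\text{ is blocked in }H_t^{-i}\big]\le\exp\big(-s\,\E\,\slack_V(H^{-i}_{(1+s)t})\big).
\]
\end{lemma}

A \emph{menu rule of size $k$} lets each agent $x_i$ choose a set $L_i\subseteq N(\theta_i)$ with $|L_i|\le k$, using only her type and private randomness. Let $G_L$ be the graph with neighborhoods $L_i$.

\begin{theorem}[Ahmadian et al.~{\cite[Theorems 3.1 and 4.1]{ACR26b}}]\label{thm:acr}
\begin{enumerate}[leftmargin=*,noitemsep,topsep=0pt]
\item For all independent finite type distributions and all $k\ge1$, some menu rule of size $k$ has $\E\,\nu(G_L)\ge(1-\sqrt{3/k})\,\E\,\nu(G)$.
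\item For all large $k$, there are such distributions for which every menu rule of size $k$ has $\E\,\nu(G_L)\le(1-k^{-1/2-o(1)})\,\E\,\nu(G)$.
\end{enumerate}
\end{theorem}

\section{Inefficiency Results}\label{sec:lower}

We first show that flexibility alone does not make equilibria efficient.

\begin{theorem}\label{thm:other}
For every $d\ge2$ the following hold, with unit costs and budgets $d$.
\begin{enumerate}[leftmargin=*,noitemsep,topsep=0pt]
\item Under the uniform lottery, some $(d,1)$-flexible instance with known types has a pure equilibrium with loss at least $1/3$.
\item Under the max-min fair lottery, some $(d,1)$-flexible instance with private types has a pure equilibrium with loss at least $0.09$.
\end{enumerate}
\end{theorem}

\noindent
\textbf{Proof (Idea):}~ Both instances have many holders who could move to unused resources but are sure to be matched where they are. Under the uniform lottery, the other agents prefer to spend their budgets competing for a common pool. Under the max-min fair lottery, challenging a holder typically yields a gain that is shared with a large group, so agents prefer resources that they occasionally have to themselves. See Section~\ref{app:lower} of the appendix. \hfill$\Box$

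\smallskip
Some loss is unavoidable under every lottery. In Theorem~\ref{thm:acr}(2), give each edge its own unit-cost restriction and set the budgets to $d=k$. Profiles are then menu rules, which gives the following.

\begin{corollary}\label{cor:lower}
For all large $d$, there is a $(d,1)$-flexible instance in which every profile has loss at least $d^{-1/2-o(1)}$.
\end{corollary}

\section{Guarantees for Random Priority}\label{sec:upper}

\subsection{Notation and Main Result}

From now on the lottery is random priority. We do not need agents to optimize exactly. Fix an order on the restrictions of each type. An \emph{exchange} removes from $A$ a possibly empty set of elements that are consecutive in $A$, and then adds a set $R'$ with $(y,R')\in\Gamma$, so that the result is affordable. Let $r(\theta,A)$ be the largest increase in $p(\theta,A)$ obtainable by one exchange, or $0$ if there is no increase. A profile is \emph{$\eta$-stable} if
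\[
\sum_i\E\,r(\theta_i,A_i)\le\eta\,\OPT .
\]
Every equilibrium is $0$-stable.

\begin{theorem}\label{thm:main}
Consider a $(d,h)$-flexible instance with independent types and $d\ge6$, under random priority.
\begin{enumerate}[leftmargin=*,noitemsep,topsep=0pt]
\item Every equilibrium has loss $O\big(h^{2/5}(\ln d/d)^{3/10}\big)$. If types are known, the loss is $O\big(h^{2/3}(\ln d/d)^{1/2}\big)$.
\item More generally, suppose that $\delta=\eta+h^2d^{-3/2}\sqrt{\ln d}\le1$. Every $\eta$-stable profile has loss $O\big((\delta\ln(2/\delta))^{1/5}\big)$. If types are known, the exponent $1/5$ improves to $1/3$.
\end{enumerate}
The implied constants are absolute.
\end{theorem}

The proof centers on the benefit of one extra edge. For a type $\theta$ of $x_i$, let
\[
\gamma(\theta,A)=\max_{y\in N(\theta)}\int_0^1\Pr\big[S(\theta,A)\text{ is blocked and $y$ is free in }H_t^{-i}\big]\,dt,
\]
with $\gamma=0$ if $N(\theta)=\varnothing$. By~\eqref{eq:p}, this is the most she would gain from one more attainable resource. Put $\Gain=\sum_i\E\,\gamma(\theta_i,A_i)$. We show that the loss is small when $\Gain$ is small, and then that $\Gain$ is small in a stable profile.

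\subsection{Small Gains Imply a Large Matching}\label{sec:local}

For a fixed graph $H$, let $g_H(x,y)$ be the increase in the matching probability of $x$ when the edge $\{x,y\}$ is added. It is $0$ if the edge is already there. A set of new edges can enlarge the maximum matching substantially although no single one of them enlarges it at all. The next lemma shows that the probability gains of single edges nevertheless detect such a set.

\begin{lemma}\label{lem:local}
Let $H$ be a bipartite graph on $(\agset,\rset)$, and let $M$ be any matching between $\agset$ and $\rset$, not necessarily contained in $H$. For $0<\varepsilon\le1/3$,
\[
(1-3\varepsilon)|M|\le\nu(H)+\frac{3\ln(1/\varepsilon)}{\varepsilon^2}\sum_{\{x,y\}\in M}g_H(x,y).
\]
\end{lemma}

\noindent
\textbf{Proof (Idea):}~ Lemma~\ref{lem:basic}(3) gives a small vertex cover of $H_t$. If it misses a pair $\{x,y\}\in M$ whose agent has arrived, then the neighborhood of $x$ is blocked by the other agents, and at most one neighbor of $y$ needs $y$. If no neighbor needs $y$, then $x$ gains from the edge. After suitable conditioning, the number of neighbors that need $y$ is binomial, so the two events have comparable probabilities. See Section~\ref{app:local} of the appendix. \hfill$\Box$

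\begin{lemma}\label{lem:gain}
For every profile and $0<\varepsilon\le1/3$,
\[
\OPT-W\le4\varepsilon\,\OPT+12\,\varepsilon^{-4}\ln(1/\varepsilon)\,\Gain .
\]
If types are known, $\varepsilon^{-4}$ can be replaced by $\varepsilon^{-2}$.
\end{lemma}

\noindent
\textbf{Proof:}~ Take the menu rule of Theorem~\ref{thm:acr}(1) with $k=\lceil3/\varepsilon^2\rceil\le4/\varepsilon^2$. Given the types, draw the menus independently of the sets $A_i$. The menus serve only in the analysis. Let $M$ be a maximum matching of $G_L$, so that $\E|M|\ge(1-\varepsilon)\OPT$.

The triple $(\theta_i,A_i,L_i)$ is independent of the other agents' neighborhoods in $H$. Hence
\[
\E\sum_{\{x,y\}\in M}g_H(x,y)\le\sum_i\E\sum_{y\in L_i}g_H(x_i,y)\le k\,\Gain .
\]
Now take expectations in Lemma~\ref{lem:local}. If types are known, let $M$ be a fixed maximum matching of $G$. The same calculation applies with $k=1$. \QED

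\subsection{Some Relaxations Are Nearly Useless}\label{sec:useless}

To make room for a new resource, an agent must withdraw some relaxations. If she has $D$ disjoint groups of them, averaging shows that one group is worth at most an $h/D$ fraction of her matching probability. Summed over the market, a bound of order $D^{-3/2}$ holds, up to a logarithmic factor.

\begin{lemma}\label{lem:useless}
Suppose that every pair $(y,R')$ of every type has $|R'|\le h$. Fix a profile and an integer $D\ge2$. Let some pairs $(\theta,A)$ be \emph{marked}, each with $D$ disjoint subsets $A^1,\dots,A^D$ of $A$. Put
\[
\lambda(\theta,A)=\min_{1\le j\le D}\big(p(\theta,A)-p(\theta,A\setminus A^j)\big)
\]
for marked pairs, and $\lambda(\theta,A)=0$ for the others. Then
\[
\sum_i\E\,\lambda(\theta_i,A_i)\le70\,h^2D^{-3/2}\sqrt{\ln D}\;W .
\]
\end{lemma}

\noindent
\textbf{Proof (Idea):}~ A group matters only when the rest of the agent's neighborhood is blocked. Before some time $T$ this is very unlikely for almost all groups. By Lemma~\ref{lem:sprinkle}, most of her resources are rarely assigned to an agent who arrives after $(1+s)T$, and there are few such rare assignments in the whole market. The interval in between is short. See Section~\ref{app:useless} of the appendix. \hfill$\Box$

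\smallskip
We obtain the groups as follows. Suppose that each restriction costs at most $c$ and that $\rho(A)\ge2Dc$. Scan $A$ in order, and close a group as soon as its cost reaches $c$. Each group costs less than $2c$, so this yields $D$ disjoint groups of consecutive elements, each of cost at least $c$.

\subsection{Proof of Theorem~\ref{thm:main}}

Let $D=\lfloor d/3\rfloor$. Mark $(\theta,A)$ if $\rho(A)>\beta-\beta/d$. Such a set costs at least $2D\beta/d$, so we can form $D$ groups with $c=\beta/d$. We claim that every affordable $A$ satisfies
\begin{equation}\label{eq:exchange}
\gamma(\theta,A)\le r(\theta,A)+\lambda(\theta,A).
\end{equation}
We may assume $\gamma(\theta,A)>0$. A resource $y$ attaining this maximum is then outside $S(\theta,A)$, so there is a pair $(y,R')\in\Gamma$.

If $(\theta,A)$ is unmarked, adding $R'$ is an exchange that gains at least $\gamma(\theta,A)$. If it is marked, let $A^j$ attain $\lambda(\theta,A)$. Then $A'=(A\setminus A^j)\cup R'$ is affordable. Whenever $S(\theta,A)$ is blocked, so is its subset $S(\theta,A\setminus A^j)$. Thus~\eqref{eq:p} gives
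\[
p(\theta,A')\ge p(\theta,A\setminus A^j)+\gamma(\theta,A)=p(\theta,A)-\lambda(\theta,A)+\gamma(\theta,A),
\]
which proves~\eqref{eq:exchange}.

Sum~\eqref{eq:exchange} over the agents. By $\eta$-stability, Lemma~\ref{lem:useless} and $W\le\OPT$, we get $\Gain=O(\delta)\,\OPT$. By Lemma~\ref{lem:gain}, the loss is at most $4\varepsilon+O(\delta\varepsilon^{-4}\ln(1/\varepsilon))$. Choose $\varepsilon=(\delta\ln(2/\delta))^{1/5}$. If this exceeds $1/3$, the claimed bound is trivial. For known types, use $\varepsilon^{-2}$ and the exponent $1/3$. This proves Part~2.

Part~1 is the case $\eta=0$. There $\ln(2/\delta)=O(\ln d)$, and the bounds are trivial if $\delta>1$. \QED

\subsection{Paying for Compromise}

Competition might lead agents to buy so many cheap relaxations that the payments consume the value of the matches. To examine this, remove the budgets and let an agent maximize $p(\theta,A)-\rho(A)$. Lemmas~\ref{lem:gain} and~\ref{lem:useless} do not involve budgets, so they still apply.

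\begin{theorem}\label{thm:cost}
Suppose that types are independent and that every pair $(y,R')$ has $|R'|\le h$ and $\rho(R')\le1/d$, where $d\ge6$. Under random priority, every equilibrium of the game with payments satisfies
\[
\OPT-W=O\big((\ln d/d)^{1/5}\big)\,n
\qquad\text{and}\qquad
\sum_i\E\,\rho(A_i)=O\big(h^2d^{-1/3}\sqrt{\ln d}\big)\,n .
\]
\end{theorem}

\noindent
\textbf{Proof:}~ Any attainable resource can be added at cost at most $1/d$, so $\Gain\le n/d$. The first bound follows from Lemma~\ref{lem:gain} with $\varepsilon=(\ln d/d)^{1/5}$, and is trivial if this exceeds $1/3$.

For the second bound, note that no agent pays more than $1$. For $2\le D\le d$, let $n_D$ be the expected number of agents who pay at least $2D/d$. Mark the corresponding pairs $(\theta,A)$ and form $D$ groups with $c=1/d$. In equilibrium, withdrawing a group lowers $p$ by at least its cost, so marked pairs have $\lambda\ge1/d$. Lemma~\ref{lem:useless} gives $n_D\le70\,d\,h^2D^{-3/2}\sqrt{\ln d}\;n$. With $D_0=\lceil d^{2/3}\rceil$, the expected total payment is at most
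\[
\frac{2D_0}{d}\,n+\frac2d\sum_{D=D_0}^{d}n_D=O\big(h^2d^{-1/3}\sqrt{\ln d}\big)\,n .
\]
This completes the proof. \QED

\section{Computing Stable Advice}\label{sec:compute}

The \prin{} can prepare advice for all types in advance, by repeatedly giving single-agent advice in a simulation.

\begin{theorem}\label{thm:compute}
Under random priority, the game with budgets has a pure equilibrium. Given explicit type distributions and $\eta\in(0,1]$, a pure $\eta$-stable profile can be computed, with probability at least $1-2^{-n}$, in time polynomial in the input size and $1/\eta$.
\end{theorem}

\noindent
\textbf{Proof:}~ Equation~\eqref{eq:p} is the integral form of the Shapley value~\cite{Owe72}, so we can use the potential of Hart and Mas-Colell~\cite{HM89}. Let $\Phi=\int_0^1\E\,\nu(H_t)\,dt/t$. By Lemma~\ref{lem:basic}(1),
\[
\Phi=\int_0^1\E\,\nu(H_t^{-i})\,\frac{dt}{t}+\E\,p(\theta_i,A_i).
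\]
If one type changes its set, $\Phi$ therefore changes by the probability of that type times its gain. A pure profile that maximizes $\Phi$ is an equilibrium.

For the algorithm, disregard types with $N(\theta)=\varnothing$. Let $K$ be the number of remaining types and $\mu$ their largest probability. Then $\mu\le\OPT$. Also $\E\,\nu(H_t)\le tK\mu$, so $0\le\Phi\le K\mu$. Put $\kappa=\eta/K$, start with no relaxations, and repeat the following steps.
\begin{enumerate}[leftmargin=*,noitemsep]
\item For each type of probability at least $\kappa\mu$, estimate the gain of each exchange to within $\kappa/4$.
\item If some estimate is at least $3\kappa/4$, perform that exchange. Otherwise stop.
\end{enumerate}
If the estimates are accurate, each exchange raises $\Phi$ by at least $\kappa^2\mu/2$, so there are at most $2K/\kappa^2$ exchanges. At termination each type contributes at most $\kappa\mu$ to $\sum_i\E\,r(\theta_i,A_i)$. The total is at most $\eta\mu\le\eta\,\OPT$.

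Each type has polynomially many exchanges. A sample for Step~1 is obtained by drawing types and times and running the lottery. By Hoeffding's inequality, polynomially many samples make all estimates accurate with the required probability. \QED

\smallskip
Taking $\eta=d^{-3/2}$ gives advice with the loss bounds of Theorem~\ref{thm:main}(1).

\section{Limitations and Future Work}

We have not determined the exact rate. For fixed $h$ and private types, the worst equilibrium loss under random priority lies between $d^{-1/2-o(1)}$ and $d^{-3/10+o(1)}$. For known types it lies between $1/(d+2)$, by Section~\ref{sec:example}, and $d^{-1/2+o(1)}$. It is open whether some lottery makes selfish agents do as well as the cooperative agents of Theorem~\ref{thm:acr}.

Our proofs use the independence of types, and they require every option to be cheap. They also use the priority rule itself. Running another maximum matching algorithm, such as Hopcroft--Karp, on a randomly permuted input need not give the same lottery. Agents who prefer some compatible resources to others, or who need several resources, are natural subjects for further work.

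\clearpage
\appendix
\begin{center}
\fbox{{\Large\textbf{Appendix}}}
\end{center}

\section{Additional Material for Section~\ref{sec:prelim}}\label{app:prelim}

\noindent\textbf{I.~Proof of Lemma~\ref{lem:basic}}

\smallskip\noindent
\underline{Part 1.}~ A maximum matching of $J$ that misses $y\in S$ can be extended by $\{x,y\}$. Conversely, a matching of $J+x$ of size $\nu(J)+1$ contains an edge $\{x,y\}$, and deleting that edge shows that $y$ is free.

\smallskip\noindent
\underline{Part 2.}~ Matchable sets of resources form a matroid, so
\[
\slack_V(J)=|V|-\nu(J)+\nu(J-V).
\]
By submodularity of its rank function, a resource that is free in $J-V$ is free in $J$. By Part~1, if adding $x$ raises $\nu(J-V)$, then it also raises $\nu(J)$. Each rises by at most one, and the claim follows.

\smallskip\noindent
\underline{Part 3.}~ The Dulmage--Mendelsohn decomposition (see~\cite{IKMMP06}) partitions the nodes into sets $\mathcal E$, $\mathcal O$ and $\mathcal U$. The set $\mathcal E$ consists of the nodes missed by some maximum matching, and all their neighbors lie in $\mathcal O$. Every maximum matching matches $\mathcal U$ perfectly within itself and has size $|\mathcal O|+|\mathcal U|/2$. The nodes counted in Part~3 lie in $\mathcal O\cup(\mathcal U\cap\agset)$, which has this size. \QED

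\medskip\noindent\textbf{II.~Proof of Lemma~\ref{lem:sprinkle}}

\smallskip\noindent
For $j\ne i$, let $\xi_j$ be the neighborhood of $x_j$ if $t_j\le t$, and $\bot$ otherwise. Define $\xi'_j$ in the same way for time $(1+s)t$. Each of the vectors $\xi$ and $\xi'$ has independent coordinates, and $\Pr[\xi_j'=v]=(1+s)\Pr[\xi_j=v]$ for $v\ne\bot$.

Call a real function $F$ of such vectors \emph{admissible} if changing one coordinate from $\bot$ to another value always lowers $F$ by an amount in $[0,1]$. We claim that every admissible $F$ satisfies
\begin{equation}\label{eq:mgf}
\E\,e^{-sF(\xi)}\le e^{-s\,\E F(\xi')} .
\end{equation}
Suppose first that there is one coordinate, and let $a(v)=F(\bot)-F(v)$. For $a,s\in[0,1]$ we have $e^{sa}\le1+(e^s-1)a\le1+s(1+s)a$. Since $(1+s)\E\,a(\xi)=\E\,a(\xi')$,
\[
\E\,e^{-sF(\xi)}\le e^{-sF(\bot)}\big(1+s\,\E\,a(\xi')\big)\le e^{-s\,\E F(\xi')} .
\]
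In general, apply this to the last coordinate with the others fixed. Averaging $F$ over the last coordinate of $\xi'$ gives an admissible function of the remaining ones, so~\eqref{eq:mgf} follows by induction.

By Lemma~\ref{lem:basic}(2), $F=\slack_V$ is admissible. Finally, $\Pr[F(\xi)=0]\le\E\,e^{-sF(\xi)}$. \QED

\section{Additional Material for Section~\ref{sec:lower}}\label{app:lower}

In both constructions, a \emph{holder} is an agent with two resources of her own. She is compatible with the first. She has one restriction, which unlocks the second, and no other agent can use the second. In the profiles below, holders relax nothing and nobody else unlocks their first resources. They are therefore always matched and cannot gain by deviating.

\medskip\noindent\textbf{I.~Proof of Theorem~\ref{thm:other}(1)}

\smallskip\noindent
Let $b>d$ be an integer, $m=db$ and $m'=m+b-1$. A pool $P$ consists of $d$ bundles of $b$ resources. A pool $Q$ consists of $d$ bundles of $d$ resources. There are $m'$ holders, and two further classes of agents who start with no compatible resources.
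\begin{enumerate}[leftmargin=*,noitemsep]
\item There are $m'$ agents of the first class. Each has a restriction for each bundle of $P$, and one for the first resource of a distinct holder.
\item There are $m$ agents of the second class. Each has a restriction for each bundle of $Q$, and one for a distinct resource of $P$.
\end{enumerate}
In the profile, each of these agents unlocks her $d$ bundles.

Remove one such agent $x$. Every resource that she can unlock then lies in a complete bipartite component with $q$ resources and $a\ge q$ agents, and so is blocked. Consider the maximum matchings after $x$ returns with some neighborhood containing such a resource $y$. The number that assign $y$ to $x$, divided by the number that miss $x$, is
\[
w_y=\frac{a(a-1)\cdots(a-q+2)}{a(a-1)\cdots(a-q+1)}=\frac1{a-q+1}.
\]
Hence $x$ is matched with probability $w/(1+w)$, where $w$ is the sum of $w_y$ over her neighborhood.

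For the first class, each bundle contributes $b/(b-1)$ to $w$, and the holder's resource contributes $1$. For the second class, each bundle contributes $d/(m-d^2)=1/(b-d)$, and the resource of $P$ contributes $1/b$. So the profile is an equilibrium.

We have $W=m'+m+d^2$. If every agent uses the restriction that she has not relaxed, all are matched, so $\OPT=2m'+m$. As $b\to\infty$, the ratio $W/\OPT$ tends to $(2d+1)/(3d+2)<2/3$. \QED

\medskip\noindent\textbf{II.~Proof of Theorem~\ref{thm:other}(2)}

\smallskip\noindent
\underline{The instance.}~ Let $L=20d$. Take disjoint copies of the grid $\{1,\dots,L\}^d$ with $m$ points in total. Each point is a \emph{grid agent}, and each of the $m/20$ axis-parallel lines is a resource. There is also a pool of $3m/4$ resources, and one holder for each grid agent.

A grid agent is \emph{inactive} with probability $q\le0.02$, in which case she has no attainable resource. Otherwise she is compatible with the pool. She then has a restriction for each of the $d$ lines through her, and one for the first resource of her holder. In the profile, active agents unlock their $d$ lines. Thus $W\le1.8m$ and $\OPT=(2-q)m$, so the loss is at least $0.09$. We show that the profile is an equilibrium if $q$ is small and $m$ is large.

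\smallskip\noindent
\underline{Fair probabilities.}~ Fix an active agent $x$, an affordable set for her, and the types of the others. Let $p_u$ denote the max-min fair probability of agent $u$ in the resulting graph. We use the following property.
\begin{quote}
$(*)$ If a resource is assigned to $u$ with positive probability, then $p_v\ge p_u$ for every neighbor $v$ of that resource.
\end{quote}
Otherwise we could shift a little of the resource from $u$ to $v$. The result is a maximum fractional matching, hence a distribution over maximum matchings, and it is fairer.

Let $\pi$ be the least $p_u$ over non-isolated agents. By the fractional form of Hall's theorem, $\pi$ is the minimum of $1$ and the ratios $|N_H(X)|/|X|$, where $X$ ranges over nonempty sets of non-isolated agents and $N_H(X)$ is the neighborhood of $X$. The pool and the holders' first resources give $\pi\ge3/4$. A set containing $x$ can have ratio below $1$ only if $|X|\ge3m/4$. So the choice made by $x$ affects $\pi$ by $O(d/m)$.

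Some grid agent has probability exactly $\pi$. Indeed, only the holder of $x$ can be a holder with probability below $1$. In that case her resource is sometimes assigned to $x$, and $(*)$ shows that $p_x$ is no larger than her probability.

Call the types \emph{typical} if the grid of $x$ has at most $L-1$ inactive agents. We claim that for typical types, $p_x=\pi$ unless $x$ is the only active agent on a line that she has unlocked. In the latter case $p_x=1$.

Suppose $p_x>\pi$, and let $X$ be the set of agents $u$ in the grid of $x$ with $p_u>\pi$. By $(*)$, they receive nothing from the pool. Let $k$ be the number of lines that are sometimes assigned to members of $X$. By $(*)$, all active agents on these lines belong to $X$. The holder of $x$ has probability at least $3/4$, so her resource goes to $x$ with probability at most $1/4$. Hence
\[
\tfrac34|X|<k+\tfrac14 .
\]
This rules out $k=0$. If $k\ge2$, the lines cover at least $\max\{2L-1,\,kL/d\}$ points, and at least half of the covered points are active. Then $|X|\ge10k$, which is also impossible. So $k=1$ and $X=\{x\}$, which proves the claim.

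\smallskip\noindent
\underline{Deviations.}~ Any deviation by $x$ omits one of her lines. With probability $q^{L-1}(1-q)^{L^d-L}$, the inactive agents of her grid are exactly the other points of that line. Her probability then falls from $1$ to $\pi$. The active grid agents have at most $0.8m+1$ neighbors, so the conditional expectation of $\pi$ is at most $0.9$ for large $m$.

For other typical types she gains at most $O(d/m)$. Atypical types have probability at most $\binom{L^d}{L}q^L$. Her expected gain is therefore at most
\[
-0.1\,q^{L-1}(1-q)^{L^d-L}+\binom{L^d}{L}q^L+O(d/m).
\]
This is negative if we first take $q$ small and then $m$ large. \QED

\section{Additional Material for Section~\ref{sec:local}}\label{app:local}

\noindent\textbf{I.~Proof of Lemma~\ref{lem:local}}

\smallskip\noindent
Here $H$ is fixed and only the times are random. Fix $t\in(0,1)$, and call an agent \emph{present} if her time is at most $t$. Let $\mathcal D_t$ be the set of present agents missed by some maximum matching of $H_t$. Call $\{x,y\}\in M$ \emph{exposed} if $x\in\mathcal D_t$ and $y$ has no neighbor in $\mathcal D_t$.

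A pair of $M$ whose agent is present is either exposed or contains a node counted in Lemma~\ref{lem:basic}(3). The pairs are disjoint and $\nu(H_t)\le\nu(H)$, so
\begin{equation}\label{eq:cover}
t|M|\le\nu(H)+\sum_{\{x,y\}\in M}\Pr[\{x,y\}\text{ is exposed}].
\end{equation}

Fix a pair $\{x,y\}\in M$. Let $S$ be the neighborhood of $x$ in $H$, let $J$ be $H_t$ without $x$, and put
\[
m_{xy}(t)=\Pr[S\text{ is blocked and $y$ is free in }J].
\]
By Lemma~\ref{lem:basic}(1), $g_H(x,y)=\int_0^1m_{xy}(t)\,dt$. We prove that for every $\Lambda\ge0$,
\begin{equation}\label{eq:exposed}
\Pr[\{x,y\}\text{ is exposed}]\le\frac{(1+\Lambda)\,m_{xy}(t)+e^{-\Lambda}}{1-t}.
\end{equation}
An edge of $H$ is never exposed, so assume $y\notin S$.

\smallskip\noindent
\underline{Revealing the agents.}~ We defer decisions as in the sampling lemma of Karger, Klein and Tarjan~\cite{KKT95}. First reveal the subgraph $J_0$ of $J$ formed by the present agents that are not adjacent to $y$. Let $\mathcal A$ be the event that $S$ is blocked in $J_0$.

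Starting from $J_0$, process the neighbors of $y$ in $H$ in a fixed order, ignoring their edges to $y$. Call a neighbor \emph{redundant} if adding her to the current graph would not increase $\nu$. If she is redundant, do not reveal whether she is present. Otherwise reveal this, and add her to the current graph if she is present.

Let $K$ be the number of redundant neighbors and $Z$ the number of them that are present. The revealed information $\mathcal F$ determines $K$ and $\mathcal A$. Given $\mathcal F$, the variable $Z$ is binomial with parameters $K$ and $t$.

Let $n_y$ be the total number of present neighbors of $y$. By Lemma~\ref{lem:basic}, a redundant agent stays redundant as other agents are added. Adding the present redundant agents last therefore shows that
\begin{equation}\label{eq:Z}
\nu(J-y)=\nu(J_0)+n_y-Z .
\end{equation}

\smallskip\noindent
\underline{If the pair is exposed, then $\mathcal A$ holds and $Z\le1$.}~ In this case $H_t=J+x$, and $\nu(J+x)=\nu(J)$ because $x\in\mathcal D_t$. Each present neighbor of $y$ lies in every basis of the matroid of matchable agents of $H_t$. Deleting these $n_y$ agents lowers the rank by $n_y$. Hence
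\[
\nu(J_0)\le\nu(J_0+x)=\nu(J)-n_y\le\nu(J_0),
\]
and equality holds throughout. The first equality gives $\mathcal A$. The last one and~\eqref{eq:Z} give $Z=\nu(J)-\nu(J-y)\le1$.

\smallskip\noindent
\underline{If $\mathcal A$ holds and $Z=0$, then $S$ is blocked and $y$ is free in $J$.}~ The set $S$ stays blocked when agents are added to $J_0$. By~\eqref{eq:Z}, $\nu(J-y)=\nu(J_0)+n_y\ge\nu(J)$, so $y$ is free.

\smallskip\noindent
\underline{Comparing the two events.}~ Let $u=\Pr[Z=0\mid\mathcal F]=(1-t)^K$. We have just shown that $\E[\mathbf 1_{\mathcal A}\,u]\le m_{xy}(t)$. Since $Kt\le\ln(1/u)$ and $u\ln(e^{-\Lambda}/u)\le e^{-\Lambda}$,
\[
\Pr[Z\le1\mid\mathcal F]=u\Big(1+\frac{Kt}{1-t}\Big)\le\frac{u+u\ln(1/u)}{1-t}\le\frac{(1+\Lambda)u+e^{-\Lambda}}{1-t}.
\]
Multiplying by $\mathbf 1_{\mathcal A}$ and taking expectations proves~\eqref{eq:exposed}.

\smallskip
Finally, set $\Lambda=2\ln(1/\varepsilon)$, substitute~\eqref{eq:exposed} into~\eqref{eq:cover}, and average over $t\in[1-2\varepsilon,1-\varepsilon]$. This gives
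\[
(1-2\varepsilon)|M|\le\nu(H)+\frac{1+\Lambda}{\varepsilon^2}\sum_{\{x,y\}\in M}g_H(x,y)+\varepsilon|M| .
\]
Since $\varepsilon\le1/3$, we have $1+\Lambda\le3\ln(1/\varepsilon)$, and the lemma follows. \QED

\section{Additional Material for Section~\ref{sec:useless}}\label{app:useless}

\noindent\textbf{I.~Proof of Lemma~\ref{lem:useless}}

\smallskip\noindent
Put $s=h\sqrt{(\ln D)/D}$. The bound to be proved is $70hsW/D$.

\smallskip\noindent
\underline{Critical groups.}~ Consider a marked pair $(\theta,A)$ of agent $x_i$. Write $S=S(\theta,A)$ and $p=p(\theta,A)$, and let
\[
U_j=S\setminus S(\theta,A\setminus A^j)
\]
be the set of resources lost by withdrawing $A^j$. Each $y\in S$ lies in at most $h$ of the sets $U_j$. Indeed, if $y\in B$ it lies in none. Otherwise fix $(y,R')\in\Gamma$ with $R'\subseteq A$; then $y\in U_j$ requires $A^j$ to meet $R'$.

Call $j$ \emph{critical} if the members of $S$ that are free in $H^{-i}_{t_i}$ form a nonempty subset of $U_j$. By~\eqref{eq:p},
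\[
p-p(\theta,A\setminus A^j)=\Pr[j\text{ is critical}].
\]
At most $h$ indices are critical at once, and none is critical unless $x_i$ is matched. So $\lambda(\theta,A)\le hp/D$. Summing over the agents proves the lemma when $s>1/32$. From now on assume $s\le1/32$. This implies $h\le D/4$.

\smallskip\noindent
\underline{Late assignments.}~ Let $f_y(t)$ be the probability, over all types, choices and times, that the final matching does not assign $y$ to an agent with time at most $t$. The function $f_y$ is continuous and non-increasing, with $f_y(0)=1$.

The final matching, restricted to agents with time at most $t$, is a maximum matching of $H_t$. By Lemma~\ref{lem:basic}(2), for all $V\subseteq\rset$ and all $i$,
\begin{equation}\label{eq:f}
\sum_{y\in V}f_y(t)\le\E\,\slack_V(H_t)\le\E\,\slack_V(H_t^{-i}).
\end{equation}

Put $\varphi=16s\le1/2$. Call $x_i$ \emph{late} if she is assigned a resource $y$ with $f_y(t_i)\le\varphi$. A resource can go to a late agent only if $f_y(1)\le\varphi$. Each such resource is matched with probability at least $1/2$, so there are at most $2W$ of them. It goes to a late agent only if no agent takes it before the first time at which $f_y=\varphi$, an event of probability $\varphi$. Hence
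\begin{equation}\label{eq:late}
\E[\text{number of late agents}]\le2\varphi W=32sW .
\end{equation}

\smallskip\noindent
\underline{A threshold time.}~ Return to the marked pair $(\theta,A)$. Let $T_j$ be the least $t\in[0,1]$ with
\[
\Pr[S\setminus U_j\text{ is blocked in }H_t^{-i}]\ge D^{-2},
\]
or $1$ if there is none. This probability is continuous and non-decreasing in $t$. Number the groups so that $T_1\le\dots\le T_D$, and put $T=T_{h+1}$ and $T'=(1+s)T$.

For $t<T$, the set $S$ is blocked with probability less than $D^{-2}\le1/4$, so $T\le2p$. If $j$ is critical then $S\setminus U_j$ is blocked, and therefore
\begin{equation}\label{eq:early}
\Pr[j\text{ is critical and }t_i<T]\le T/D^2\qquad\text{for all }j>h .
\end{equation}

\smallskip\noindent
\underline{Good groups.}~ We find a set $I$ of at least $D/2$ indices $j>h$ with the following property: if $j\in I$ is critical and $t_i>T'$, then $x_i$ is late. If $T'\ge1$, all indices $j>h$ qualify.

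Suppose $T'<1$. For $j\le h+1$, the set $S\setminus U_j$ is blocked in $H_T^{-i}$ with probability at least $D^{-2}$. By Lemma~\ref{lem:sprinkle} and~\eqref{eq:f},
\[
\sum_{y\in S\setminus U_j}f_y(T')\le\frac{2\ln D}{s}.
\]
No resource lies in all of $U_1,\dots,U_{h+1}$, so the $h+1$ sets $S\setminus U_j$ cover $S$. Thus $\sum_{y\in S}f_y(T')\le4h(\ln D)/s$. The number of $y\in S$ with $f_y(T')>\varphi$ is then at most
\[
\frac{4h\ln D}{16s^2}=\frac{D}{4h}.
\]
These resources meet at most $D/4$ of the sets $U_j$. Let $I$ consist of the indices $j>h$ for which $U_j$ contains none of them. Then $|I|\ge D-h-D/4\ge D/2$.

Suppose that $j\in I$ is critical and $t_i>T'$. Then $x_i$ is assigned some $y\in S$. The final matching restricted to earlier agents is a maximum matching of $H^{-i}_{t_i}$ that misses $y$. So $y$ is free in that graph, and hence $y\in U_j$. Therefore $f_y(t_i)\le f_y(T')\le\varphi$, and $x_i$ is late.

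\smallskip\noindent
\underline{Summation.}~ Let $\ell$ be the probability that $x_i$ is late, given $(\theta_i,A_i)=(\theta,A)$. Sum $\Pr[j\text{ is critical}]$ over $j\in I$, treating the cases $t_i<T$, $T\le t_i\le T'$ and $t_i>T'$ separately. By~\eqref{eq:early}, and because at most $h$ indices are critical at once,
\[
|I|\,\lambda(\theta,A)\le|I|\,\frac{T}{D^2}+hsT+h\ell .
\]
Since $T\le2p$ and $|I|\ge D/2$,
\[
\lambda(\theta,A)\le\frac{2p}{D^2}+\frac{4hsp}{D}+\frac{2h\ell}{D}.
\]
This also holds for unmarked pairs, where $\lambda=0$. Take expectations, sum over the agents, and use~\eqref{eq:late}:
\[
\sum_i\E\,\lambda(\theta_i,A_i)\le\Big(\frac2{D^2}+\frac{68hs}{D}\Big)W\le\frac{70hs}{D}\,W .
\]
The last step uses $hs\ge\sqrt{(\ln2)/D}\ge1/D$. \QED

\end{document}
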